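\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\optstd}{\textnormal{opt}_{\textnormal{std}}}
\newcommand{\optbs}{\textnormal{opt}_{\textnormal{bs}}}
\newcommand{\optagwe}{\textnormal{opt}_{\textnormal{ag,weak}}}
\newcommand{\optcapstd}{\textnormal{opt}_{\textnormal{cap,std}}}
\newcommand{\optcapag}{\textnormal{opt}_{\textnormal{cap,ag,weak}}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A counting proof of the mistake bound for agnostic online learning with bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geneson, Li, and Tang (2025) proved that a family of functions with $k$ labels and standard mistake bound $M$ can be learned from bandit feedback containing $\eta$ lies with $O((k\ln k)M+k\eta)$ mistakes. We give a simpler proof, which uses only the pigeonhole principle and the binomial theorem. The same argument gives their extension to operation caps, with a cap that no longer depends on $\eta$.
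\end{abstract}

\section{Introduction}

A learner that hears only whether its guesses are right can expect to make more mistakes than one that is shown the answers, and more still if some of what it hears is false. The worst-case cost of these two handicaps is known up to a constant factor. The purpose of this paper is to derive the upper bound by comparing the sizes of two finite sets.

\subsection{The mistake-bound model}

In the model of Angluin \cite{angluin} and Littlestone \cite{littlestone}, an adversary hides a function $f$ from a known nonempty family $F$, whose members map a set $X$ to a set of $k\ge2$ labels. In every round the adversary presents some $x\in X$, and a deterministic learner guesses $f(x)$. With \emph{standard} feedback the learner is then shown $f(x)$. With \emph{bandit} feedback, or \emph{weak reinforcement}, it hears only YES or NO. The optimal worst-case numbers of mistakes are denoted by $\optstd(F)$ and $\optbs(F)$.

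Auer and Long \cite{auer} proved that $\optbs(F)=O((k\ln k)\optstd(F))$; see also Daniely and Helbertal \cite{dh}. Long \cite{long} reduced the leading constant to $1+o(1)$ as $k\to\infty$.

\subsection{Agnostic learning}

In the agnostic scenario with weak reinforcement, the adversary may lie in at most $\eta$ rounds. That is, some $f\in F$ must be consistent with all but $\eta$ of the answers. Every NO counts as a mistake, and $\optagwe(F,\eta)$ is the optimal worst-case number of mistakes.

Filmus et al.\ \cite{filmus} and Geneson and Tang \cite{gt} obtained the upper bound $O((k\ln k)(\optstd(F)+\eta))$, along with families that require $\Omega((k\ln k)\optstd(F)+k\eta)$ mistakes. Geneson, Li, and Tang closed the gap.

\begin{theorem}[{\cite[Theorem 5.3]{glt}}]\label{thm:main}
Every family $F$ with $k$ labels satisfies
\[\optagwe(F,\eta)=O((k\ln k)\optstd(F)+k\eta).\]
\end{theorem}

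Their proof, the simplest that we know of, follows \cite{auer,long,gt} in taking a weighted vote among copies of a standard learner. A copy whose vote is rejected splits into offspring with two different weights. The analysis bounds the total weight from above, and bounds it from below by following one line of descent. A proof can also be assembled from the experts of \cite{dh} and the deterministic bound for expert advice in \cite{filmus}, but the latter rests on a weighted vote as well.

\subsection{Our results}

In Section~\ref{s:proof}, we prove Theorem~\ref{thm:main} without weights, splitting, or case distinctions. The idea is to make a list, before the game begins, that accounts for every sequence of guesses the adversary could reject. The learner then steers its guesses off the list by always choosing the \emph{least} popular label. The list comes from the identity
\[y=b+(f(x)-b)+(y-f(x))\pmod k,\]
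where $y$ is a rejected guess and $b$ is the guess of a standard learner. The second term is rarely nonzero, since the standard learner rarely errs. The third is rarely zero, since the adversary rarely lies. What remains is to count the vectors of these two kinds.

The ingredients have precedents. Indexing copies of a learner by their error patterns is due to Ben-David, P\'al, and Shalev-Shwartz \cite{bps}, with multiclass versions in \cite{dsbs,dh}. For two labels, Cesa-Bianchi et al.\ \cite{cesa} obtained mistake bounds by enumerating noise patterns, in the spirit of Berlekamp's volume bound \cite{berlekamp}; see also the covering argument in \cite{filmus0}. This is the closest earlier method, and ours can be viewed as a version of it for $k$ labels and bandit feedback. Choosing the lighter answer is also familiar from pathological liar games \cite{epy}.

Section~\ref{s:proof} is the entire proof, and the later sections are supplements. In Section~\ref{s:variants}, we recover the explicit constants of \cite{glt} and treat the variant in which $\eta$ counts corrupted inputs. In Section~\ref{s:caps}, we add operation caps. Section~\ref{s:conclusion} contains two open problems.

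\section{Agnostic learning by counting}\label{s:proof}

Identify the labels with $\Z_k$. We may assume that $M=\optstd(F)$ is finite. Fix a standard learner $A$ that makes at most $M$ mistakes, and let it guess $0$ whenever its past feedback fits no function in $F$.

We write $x_t$ and $y_t$ for the input and the guess in the round of the $t^{\text{th}}$ NO. A \emph{predictor} is any deterministic rule that reads $m$ inputs one at a time and outputs a label after each.

\begin{lem}\label{lem:escape}
Given a list of fewer than $k^m$ predictors, the learner can ensure that, if it receives $m$ NOs, then no predictor on the list outputs $y_1,\dots,y_m$ on $x_1,\dots,x_m$.
\end{lem}

\begin{proof}
After $t$ NOs, call a predictor \emph{matching} if it outputs $y_1,\dots,y_t$ on $x_1,\dots,x_t$. While $t<m$, the learner answers an input $x$ by running the matching predictors on $x_1,\dots,x_t,x$ and guessing a label in $\Z_k$ that occurs least often, possibly never, as the last output. A YES changes nothing, and after a NO at most a $1/k$ fraction of these predictors still match. So none match after $m$ NOs.
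\end{proof}

Let $U$ be the set of vectors in $\Z_k^m$ with at most $M$ nonzero entries, and let $V$ be the set of vectors in $\Z_k^m$ with at most $\eta$ zero entries.

\begin{theorem}\label{thm:count}
If $|U||V|<k^m$, then $\optagwe(F,\eta)<m$.
\end{theorem}

\begin{proof}
Each $(u,v)\in U\times V$ defines a predictor that runs a copy of $A$. When the copy guesses $b_t$ on the $t^{\text{th}}$ input, the predictor tells it that the answer was $b_t+u_t$, and outputs $b_t+u_t+v_t$. Apply Lemma~\ref{lem:escape} to this list.

Suppose that the learner receives $m$ NOs, and take $f\in F$ such that $y_t=f(x_t)$ for at most $\eta$ indices $t$. Let $b_1,\dots,b_m$ be the guesses of $A$ on $x_1,\dots,x_m$ with hidden function $f$, and set
\[u_t=f(x_t)-b_t,\qquad v_t=y_t-f(x_t).\]
Then $u\in U$ and $v\in V$. The predictor $(u,v)$ reproduces this run of $A$ step by step, so it outputs $y_1,\dots,y_m$. This contradicts the lemma.
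\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0<p,q\le1$, the binomial theorem gives
\begin{align*}
p^M|U|&\le\sum_{i=0}^m\binom mi(k-1)^ip^i=(1+(k-1)p)^m,\\
q^\eta|V|&\le\sum_{j=0}^m\binom mj(k-1)^{m-j}q^j=(k-1+q)^m.
\end{align*}
Taking $p=1/(3k^2)$ and $q=1/3$, and using $1+z\le e^z$, we get
\begin{equation}\label{eq:sizes}
|U|\le(3k^2)^Me^{m/(3k)},\qquad |V|\le3^\eta k^me^{-2m/(3k)}.
\end{equation}
Hence $|U||V|<k^m$ as soon as $e^{m/(3k)}>(3k^2)^M3^\eta$. By Theorem~\ref{thm:count},
\[\optagwe(F,\eta)\le3k\left(M\ln(3k^2)+\eta\ln3\right)=O((k\ln k)M+k\eta).\qedhere\]
\end{proof}

\section{Other lists of predictors}\label{s:variants}

In this section, we keep the notation of Section~\ref{s:proof} and apply Lemma~\ref{lem:escape} to two other lists.

\subsection{Explicit constants}

The explicit bound in \cite{glt} has $\ln(3k)$ where ours has $\ln(3k^2)$. To remove the difference, we record only the positions of the errors of $A$, a device also used in \cite{hmrst,msty}. Let $S$ be the collection of subsets of $\{1,\dots,m\}$ of size at most $M$.

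\begin{theorem}\label{thm:sharp}
If $|S||V|<k^m$, then $\optagwe(F,\eta)<m$.
\end{theorem}

\begin{proof}
For $(I,v)\in S\times V$, define a predictor as follows, where $b_t$ is the guess of its copy of $A$ on the $t^{\text{th}}$ input. If $t\in I$, it outputs $b_t$ and tells the copy that the answer was $b_t+v_t$. If $t\notin I$, it outputs $b_t+v_t$ and has the copy forget the input.

Given $m$ NOs and $f$ as before, choose $I$ and $v$ from left to right. If $y_t=b_t\ne f(x_t)$, put $t$ in $I$ and set $v_t=f(x_t)-b_t$. Otherwise, leave $t$ out of $I$ and set $v_t=y_t-b_t$. The copy remembers only correctly labeled inputs on which it erred, so $|I|\le M$. Also $v_t=0$ only if $y_t=f(x_t)$, so $v\in V$. This predictor outputs $y_1,\dots,y_m$, which Lemma~\ref{lem:escape} allows the learner to prevent.
\end{proof}

We have $|S|\le(3k)^M(1+\frac1{3k})^m$ and $|V|\le3^\eta k^m(1-\frac2{3k})^m$. Thus, if the adversary can force $m$ mistakes, then
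\[\left(1-\frac1{3k}\right)^m\ge(3k)^{-M}3^{-\eta},\]
which is exactly the inequality obtained in \cite{glt}.

\subsection{Corrupted inputs}

We have counted lies by rounds, as in \cite{filmus,gt} and in the proofs of \cite{glt}. The introduction of \cite{glt} describes the scenario in terms of a hidden function $g$ that differs from some $f\in F$ on at most $\eta$ inputs. Since inputs can be repeated, this permits more than $\eta$ rounds that conflict with $f$. The bound holds under this definition too. Let $F_\eta$ be the family of all such $g$.

\begin{theorem}
Every family $F$ with $k$ labels satisfies $\optbs(F_\eta)=O((k\ln k)M+k\eta)$.
\end{theorem}

\begin{proof}
Whenever the learner's strategy proposes a label that was already rejected on the current input, the learner substitutes one that was not, and passes the answer back to the strategy. Let $y_t$ denote the label proposed in the round of the $t^{\text{th}}$ NO. Then $y_t\ne g(x_t)$, and each input occurs at most $k-1$ times among the $x_t$. If $M=0$, then $F=\{f\}$, and proposing $f(x)$ gives at most $(k-1)\eta$ mistakes. So let $M\ge1$.

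Use Lemma~\ref{lem:escape} with predictors indexed by triples $(u,v,c)$, where $u\in U$, $v\in\Z_k^m$ has at most $2\eta$ zeros, and $c\in\Z_k$. As in Theorem~\ref{thm:count}, the predictor gives its copy of $A$ the answer $z_t=b_t+u_t$. If it output $z_s$ at some step $s<t$ with $x_s=x_t$, then it outputs $z_t+v_t+c$. Otherwise it outputs $z_t+v_t$.

Suppose that there are $m$ NOs. Let $T$ be the set of $t$ for which some $s<t$ has $x_s=x_t$ and $y_s=f(x_s)$. The equality $y_s=f(x_s)$ forces $f(x_s)\ne g(x_s)$. Hence $|T|\le(k-1)\eta$, and $y_t=f(x_t)$ for at most $\eta$ indices $t\notin T$. By the pigeonhole principle, there is a $c$ such that $y_t-f(x_t)=c$ for at most $\eta$ indices $t\in T$.

Choose $u$ as in Theorem~\ref{thm:count}, so that $z_t=f(x_t)$. Set $v_t=y_t-f(x_t)-c$ for $t\in T$, and $v_t=y_t-f(x_t)$ otherwise. Then $v$ has at most $2\eta$ zeros, and by induction on $t$ the predictor $(u,v,c)$ outputs $y_1,\dots,y_m$. By \eqref{eq:sizes} with $2\eta$ in place of $\eta$, the list has fewer than $k^m$ members once
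\[m>3k\left(\ln k+M\ln(3k^2)+2\eta\ln3\right),\]
and then we have a contradiction.
\end{proof}

\section{Agnostic learning with operation caps}\label{s:caps}

In the model of \cite{glt}, the learner uses the history before each round to choose an acyclic circuit that computes its next guess. A cap of $a$ limits the circuit to $a$ binary arithmetic operations. Constants and certain unary operations, including piecewise constant functions, are free. Write $\optcapstd(F,a)$ and $\optcapag(F,\eta,a)$ for the resulting mistake bounds. Theorem 5.7 of \cite{glt} gives the following bound with the cap $ak^{O((k\ln k)M+k\eta)}$. We lower the cap by combining our learner with the restarting idea of \cite[Theorem 5.2]{glt}.

\begin{theorem}\label{thm:caps}
If $F$ has $k$ labels and $\optcapstd(F,a)=M$, then
\[\optcapag\left(F,\eta,(a+1)k^{O(M)}\right)=O((k\ln k)M+k\eta).\]
Moreover, the learner does not need to know $\eta$.
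\end{theorem}

\begin{proof}
Take $A$ to be a standard learner with cap $a$ and mistake bound $M$. If $M=0$, then the first circuit of $A$ computes the only function in $F$, and using it in every round gives at most $\eta$ mistakes. Otherwise, let
\[h=\lceil M\ln k\rceil,\qquad m=\left\lfloor3k\left(M\ln(3k^2)+h\ln3\right)\right\rfloor+1=O(kh).\]
Run the learner of Theorem~\ref{thm:count} with $h$ in place of $\eta$, and restart it after every $m$ NOs. By Section~\ref{s:proof}, each complete block of $m$ NOs contains more than $h$ lies. So the number of mistakes is less than $m(1+\eta/h)=O((k\ln k)M+k\eta)$.

It remains to count operations. Predictors with the same $u$ can share one copy of $A$, and $|U|=k^{O(M)}$ by \eqref{eq:sizes}. After $t-1$ NOs in the current block, let $n(u,d)$ be the number of matching predictors $(u,v)$ with $v_t=d$. These numbers are determined by the history, so they can be built into the circuit. If the copy for $u$ guesses $b^u$, then the number of matching predictors that output $y$ is
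\[\sum_{u\in U}n(u,\,y-b^u-u_t).\]
Each summand is a piecewise constant function of $b^u$. Running the copies, forming the $k$ sums, and selecting a smallest one therefore takes at most $(a+k)|U|+O(k)\le(a+1)k^{O(M)}$ operations.
\end{proof}

\section{Conclusion}\label{s:conclusion}

We derived Theorem~\ref{thm:main} from the fact that an adversary can force $m$ mistakes only if $k^m\le|U||V|$. Geneson, Li, and Tang \cite{glt} ask for the best constants in their bound, and Theorem~\ref{thm:sharp} suggests a concrete form of their question.

\begin{problem}
For which ranges of $k$, $M$, and $\eta$ is the bound of Theorem~\ref{thm:sharp} attained up to a factor of $1+o(1)$?
\end{problem}

The cap in Theorem~\ref{thm:caps} is still exponential in $M$.

\begin{problem}
Does Theorem~\ref{thm:caps} hold with a cap that is polynomial in $a$, $k$, and $M$?
\end{problem}

\end{document}
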